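\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,float}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ninf}[1]{\lVert #1\rVert_\infty}
\newcommand{\ntwo}[1]{\lVert #1\rVert_2}

\title{Optimal $\ell_\infty$ certificates via nonlinear smoothing of low rank data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing loses a factor of about $\sqrt n$ when it certifies $n$-dimensional inputs against $\ell_\infty$ perturbations. Awasthi, Jain, Rawat and Vijayaraghavan reduced this loss for data near a subspace whose projector has small $\infty\to2$ norm. We show that approximate low rank suffices by itself, in any basis, and we determine the radius that it gives.

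Our first contribution is a nonlinear smoothing scheme for which the Gaussian certificate of Cohen, Rosenfeld and Kolter holds directly in $\ell_\infty$. On data within $\ell_\infty$ distance $\delta$ of a known $r$-dimensional subspace, it moves inputs by at most $2\delta$ and certifies radius $\Omega(\delta/\sqrt{r\log n})$.

Our second contribution is a polynomial time algorithm that learns such a scheme from unlabeled samples of an arbitrary bounded distribution. It certifies radius $\Omega(\delta/(\sqrt k\log n))$, where $k$ is a soft rank that is at most both the entrywise approximate rank of the data and its effective PCA rank. We prove that both radii are optimal up to constant factors among all smoothing schemes, whereas certificates from the $\infty\to2$ norm of a linear map remain at $O(\delta/\sqrt n)$ even for constant $k$. The learning algorithm also yields a $(1+\gamma)$-approximation for entrywise $\ell_\infty$ low rank approximation, with rank near-linear in the target.
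\end{abstract}

\section{Introduction}\label{sec:intro}

Randomized smoothing \cite{LAG19,CRK19} can certify the robustness of a network of any size, since it only evaluates the network on random versions of the input. The smoothed classifier $g$ returns a label and a radius $R_g(x)$ inside which that label cannot change. On a data distribution $D$ it is judged by its certified accuracy
\[
\mathrm{acc}_\rho(g)=\Pr_{(x,y)\sim D}\big[g(x)=y\text{ and }R_g(x)\ge\rho\big].
\]
All radii in this paper are measured in $\ell_\infty$.

This is the norm in which smoothing performs worst. Gaussian noise of size $s$ per coordinate certifies a radius of order $s/\sqrt n$ in $\R^n$, and other additive noise does essentially no better \cite{BDMZ20,KLGF20,YDH20}. These lower bounds concern unstructured data, while natural data is often close to low rank. Awasthi, Jain, Rawat and Vijayaraghavan \cite{AJRV20} therefore project onto a subspace before smoothing, which replaces $\sqrt n$ by the norm $\|\Pi\|_{\infty\to2}$ of the projector. That norm is of order $\sqrt n$ as soon as the subspace contains one dense vector. They found suitably sparse subspaces for images in the DCT basis by a heuristic, and closed by asking for $\ell_\infty$ certificates in any desired basis at little cost in accuracy.

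We study the following form of their question. A smoothing scheme replaces $x$ by a random point $Z(x)$ before calling a base classifier $f$. If $\ninf{Z(x)-x}\le\Delta$, then every $f$ that is in fact robust at radius $\Delta$ keeps its prediction. This condition is also necessary if we want to preserve all such $f$, as the indicator of the cube around $x$ shows. {\em How large a radius can a scheme certify under this constraint, and can the scheme be found efficiently from unlabeled data?} Gaussian noise gives order $\Delta/\sqrt{n\log n}$. We show that $n$ can be replaced by the approximate rank, with no sparsity assumption.

\paragraph{Our Contributions.} There are three main results.

\vspace{4pt}
\noindent{\em A Gaussian certificate in $\ell_\infty$:} We draw $Z(x)$ from a log-concave distribution that penalizes a softened $\ell_\infty$ distance to $x$. The radius formula of \cite{CRK19} then holds for $\ell_\infty$ perturbations, at every input and with no matrix norm to certify. For data within distance $\delta$ of any known $r$-dimensional subspace, this gives displacement $\delta+\eps$ and radius $\Omega(\eps/\sqrt{r\log n})$ (Section~\ref{sec:cert}).

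\vspace{4pt}
\noindent{\em Learning the representation in polynomial time:} Finding the best subspace in $\ell_\infty$ is NP-hard even for $r=1$ \cite{GS19}. We avoid finding it. Our main result, Theorem~\ref{thm:main}, learns a scheme from unlabeled samples of any bounded distribution. For every base classifier, all but an arbitrarily small constant of its true robust accuracy at radius $2\delta$ becomes certified accuracy at radius
\[
\Omega\Big(\frac{\delta}{\sqrt{k}\,\log n}\Big),
\]
where $k$ is the soft rank of the data at scale $\delta$ (Definition~\ref{def:rank}). The soft rank is bounded in terms of the PCA spectrum alone, so the resulting guarantee is available in every orthonormal basis (Section~\ref{sec:learn}).

\vspace{4pt}
\noindent{\em Matching lower bounds:} Both radii are optimal up to constant factors, for $C\log n\le r\le n^{0.99}$ and $C\le k\le n^{0.99}$ respectively. The lower bound allows adaptive, nonlinear and computationally unbounded schemes that know the distribution. We also show that Gaussian smoothing after a linear map cannot give our guarantees (Section~\ref{sec:lower}).

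\vspace{4pt}
Throughout, logarithms are natural unless a base is shown, $n\ge2$, $\Phi$ is the standard Gaussian CDF, and $C$ denotes universal constants. The proofs are in the appendices.

\section{Certified Robustness to $\ell_\infty$ Perturbations}\label{sec:cert}

A {\em smoothing scheme} assigns to every $x\in\R^n$ a random point $Z(x)\in\R^n$. Given a base classifier $f$, the smoothed classifier is $g(x)=\arg\max_y\Pr[f(Z(x))=y]$. We call the scheme {\em $\sigma$-stable} if, for all $x,x'\in\R^n$ and all Borel sets $E$,
\begin{equation}\label{eq:stable}
\Phi^{-1}\big(\Pr[Z(x')\in E]\big)\le\Phi^{-1}\big(\Pr[Z(x)\in E]\big)+\ninf{x-x'}/\sigma .
\end{equation}
This is Gaussian differential privacy \cite{DRS22} with respect to $\ell_\infty$. It is all that the usual certificate requires.

\begin{proposition}[\cite{CRK19,SYL19,LSS24}]\label{prop:radius}
Let $Z$ be $\sigma$-stable, and let $p_A\ge p_B$ be the two largest class probabilities of $f(Z(x))$. Then $g(x+z)=g(x)$ whenever
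\[
\ninf z<R_g(x):=\frac\sigma2\big(\Phi^{-1}(p_A)-\Phi^{-1}(p_B)\big).
\]
\end{proposition}

The projected smoothing of \cite{AJRV20} can be described as drawing a point $u$ of a subspace $U$ with density proportional to $\exp(-T\ntwo{x-u}^2)$. We replace the squared Euclidean distance by the soft maximum
\[
\varphi_\beta(v)=\frac1\beta\log\sum_{i=1}^n\big(e^{\beta v_i}+e^{-\beta v_i}\big).
\]
This function is convex and $1$-Lipschitz in $\ell_\infty$. Its second derivative along $z$ is $\beta$ times the variance of a random variable with values in $\{\pm z_i\}$. Hence
\begin{equation}\label{eq:softmax}
\ninf v\le\varphi_\beta(v)\le\ninf v+\frac{\log 2n}{\beta},\qquad z^\top\nabla^2\varphi_\beta(v)\,z\le\beta\ninf z^2 .
\end{equation}
We also let the output leave $U$ along a Gaussian component $B\xi$, which will be needed for learning.

\begin{algorithm}[H]
\caption{Smoothing with a soft maximum}\label{algo:smooth}
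\begin{algorithmic}[1]
\Function{Smooth}{input $x$, subspace $U\subseteq\R^n$, matrix $B\in\R^{n\times n}$, parameters $T,\beta>0$}
\State Draw $(u,\xi)\in U\times\R^n$ with density proportional to $\exp\big(-T\varphi_\beta(x-u-B\xi)-\ntwo\xi^2/2\big)$.
\State Output $Z(x)=u+B\xi$.
\EndFunction
\end{algorithmic}
\end{algorithm}

The negative log-density is convex, with explicit upper and lower bounds on its growth. It can therefore be sampled to total variation error $\nu$ in time polynomial in the input size and $\log(1/\nu)$ \cite{LV06}. A Monte Carlo certificate accounts for this by widening its confidence intervals for $p_A$ and $p_B$ by $\nu$.

\begin{theorem}\label{thm:stable}
For every $U,B,T$ and $\beta$, Algorithm~\ref{algo:smooth} is $\sigma$-stable with $\sigma=1/(3\sqrt{T\beta})$.
\end{theorem}

The square root is the important feature. The standard analysis of the exponential mechanism \cite{MT07} uses only that $\varphi_\beta$ is Lipschitz, and gives $\sigma$ of order $1/T$. We use instead that the density is log-concave jointly in $x$ and $(u,\xi)$, so that its normalizing constant can only help. Soundness does not depend on $U$ and $B$ describing the data well. They affect only how far the input moves.

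\begin{lemma}\label{lem:accuracy}
Let $d=\dim U$ and $w=\E\ninf{Bh}$ for $h\sim N(0,I)$. Suppose $x=u_0+B\xi_0+e$ with $u_0\in U$. For every $t>0$, with probability at least $1-e^{-t}$,
\[
\ninf{Z(x)-x}\le\ninf e+\frac{\log2n}\beta+2w+\frac{2d+\ntwo{\xi_0}^2+2t}{T}.
\]
\end{lemma}

Taking $U=V$, $B=0$, $\beta=2\log(2n)/\eps$ and $T=4(r+t)/\eps$ in these two statements gives our first result.

\begin{theorem}\label{thm:known}
Let $V\subseteq\R^n$ be any subspace of dimension $r$, and let $\eps,t>0$. There is a $\sigma$-stable scheme, samplable in polynomial time, with
\[
\sigma\ge\frac{\eps}{9\sqrt{(r+t)\log2n}},
\]
such that every $x\in\R^n$ satisfies $\ninf{Z(x)-x}\le\min_{v\in V}\ninf{x-v}+\eps$ with probability at least $1-e^{-t}$.
\end{theorem}

For inputs exactly in $V$, a linear map obtained from John's ellipsoid would achieve the same order. The content of the theorem is that the distance from $x$ to $V$ is not amplified. Proposition~\ref{prop:linear} shows that this requires nonlinearity.

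\section{Methods for Learning the Representation}\label{sec:learn}

\subsection{The soft rank of a distribution}

Real data departs from a subspace in two ways. Every coordinate carries a little noise, and a few coordinates, which depend on the input, deviate a lot. The following parameter tolerates both.

\begin{definition}\label{def:rank}
The {\em soft rank} $k_\delta(D)$ of a distribution $D$ on $\R^n$ is the least integer $k\ge1$ for which $x\sim D$ can be written as
\[
x=v+G\zeta+e .
\]
Here $v$ lies in a fixed subspace of dimension at most $k$, the fixed matrix $G$ has rows of Euclidean norm at most $\delta$, the random vector $\zeta$ has $\E\ntwo\zeta^2\le k$, and $\ninf e\le\delta$ almost surely. No independence is assumed.
\end{definition}

\begin{fact}\label{fact:rank}
(a) If $D$ is supported within $\ell_\infty$ distance $\delta$ of a subspace of dimension $r\ge1$, then $k_\delta(D)\le r$.
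(b) If $\E xx^\top\ne0$ has eigenvalues $\lambda_1,\dots,\lambda_n$, then $k_\delta(D)\le\big\lceil\sum_j\min\{1,\lambda_j/\delta^2\}\big\rceil$.
\end{fact}

Part (b) is the effective PCA rank, and it does not change under rotations. Part (a) is not captured by PCA, because noise of size $\delta$ in every coordinate can have total variance $n\delta^2$.

\subsection{Finding the representation from samples}

Let $\calK=\{\Sigma:\Sigma\succeq I,\ \Sigma_{ii}\le2\text{ for all }i\}$. Given a subspace $U$ and a weight $\lambda>0$, define the loss
\begin{equation}\label{eq:loss}
\ell(\Sigma;x)=\min_{u\in U,\ b\in\R^n}\Big\{\big(\ninf{x-u-b}-\delta\big)_++\lambda\,b^\top\Sigma^{-1}b\Big\}.
\end{equation}

\begin{algorithm}[H]
\caption{Learn a smoothing scheme}\label{algo:learn}
\begin{algorithmic}[1]
\Function{LearnSmoothing}{samples from $D$, scale $\delta$, rank bound $k$, slacks $\gamma,\eta$}
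\State Set $\eps=\gamma\delta/4$, \ $\lambda=\eta\eps/(1400k\delta^2)$, \ $\tau=\eps/(4\sqrt{\log2n})$.
\State Let $\widehat M$ be the average of $xx^\top$ over $\lceil400n^2/\delta^4\rceil$ samples, plus $(\delta^2/2)I$.
\State Find $0\preceq Y\preceq I$ with $\tr Y\le2k$ and $\big(\widehat M^{1/2}(I-Y)\widehat M^{1/2}\big)_{ii}\le5\delta^2$ for all $i$.\label{step:sdp}
\State Let $Q$ project onto the eigenvectors of $Y$ with eigenvalue $\ge1/2$. Set $U=\mathrm{range}(\widehat M^{1/2}Q)$.\label{step:round}
\State Starting from $I$, run projected stochastic gradient descent for $\ell$ over $\calK$, using $N=\lceil(200n/(\eta\eps))^2\rceil$ fresh samples and step size $n/\sqrt N$. Let $\widehat\Sigma$ be the average iterate.
\State Output Algorithm~\ref{algo:smooth} with $U$, \ $B=\tau\widehat\Sigma^{1/2}$, \ $T=1/(\lambda\tau^2)$, \ $\beta=\log(2n)/\eps$.
\EndFunction
\end{algorithmic}
\end{algorithm}

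\paragraph{Description of the algorithm}
Steps~\ref{step:sdp} and~\ref{step:round} find a subspace $U$ that predicts every coordinate with root mean square error $O(\delta)$. (If the program is infeasible, we take $U=\{0\}$.) This does not yet control the largest error of an individual input. However, the residual is again close to low rank, and it now lives at scale $\delta$. At that scale, relaxing the rank to a factorization norm costs only a constant factor, and the relaxation is convex. The gradient descent fits this relaxation. Applied to the raw data it would lose a factor of $1/\delta$ in the radius. We treat the convex programs as solved exactly; inverse polynomial accuracy changes only the constants.

\begin{theorem}[Main theorem]\label{thm:main}
Let $D$ be any distribution on $[-1,1]^n$, let $\delta,\gamma,\eta\in(0,1]$, and let $k\ge k_\delta(D)$. Algorithm~\ref{algo:learn} uses time and unlabeled samples polynomial in $n,k,1/\delta,1/\gamma,1/\eta$. It always outputs a $\sigma$-stable scheme with
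\[
\sigma=\Omega\Big(\frac{\gamma^2\sqrt\eta\;\delta}{\sqrt k\,\log n}\Big).
\]
With probability at least $0.98$ over the samples, all but an $\eta$ fraction of $x\sim D$ satisfy
\[
\Pr\big[\ninf{Z(x)-x}\le(1+\gamma)\delta\big]\ge0.99 .
\]
In that case, for every labeling of $D$ and every base classifier $f$, the smoothed classifier satisfies
\[
\mathrm{acc}_{2\sigma}(g)\ge\Pr_{(x,y)}\big[f(x+z)=y\text{ whenever }\ninf z\le(1+\gamma)\delta\big]-\eta .
\]
\end{theorem}

To certify in another orthonormal basis $O$, we run the algorithm on $Ox/\sqrt n$ at scale $\delta/\sqrt n$. By Fact~\ref{fact:rank}(b), the same effective PCA rank serves for every $O$.

\subsection{Entrywise low rank approximation}

The same two stages apply to a fixed matrix. Write $\|X\|_{\max}=\max_{i,j}|X_{ij}|$.

\begin{theorem}\label{thm:lra}
There is a randomized polynomial time algorithm that, given $X\in\R^{n\times m}$, $r\ge1$ and $\gamma\in(0,1]$, finds with high probability a matrix $\widehat X$ of rank $O\big(r\log(2m)\log(2mn)/\gamma^2\big)$ with
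\[
\|X-\widehat X\|_{\max}\le(1+\gamma)\min_{\mathrm{rank}(X')\le r}\|X-X'\|_{\max}.
\]
\end{theorem}

For rank near-linear in $r$, the best previous polynomial time factor that we know of is $O(\sqrt r)$ \cite{WY23}.

\section{Limits on Smoothing Low Rank Data}\label{sec:lower}

Our main lower bound does not assume stability in the sense of \eqref{eq:stable}. It exhibits two nearby inputs whose outputs are easy to tell apart.

\begin{theorem}\label{thm:lower}
Let $m\ge6400$ and $L\ge1$ be integers with $m2^{L-1}\le n$, and let $0<\delta\le10^{-6}$. There is a distribution $D$ on $[-1,1]^n$, supported on a subspace of dimension $mL$ and with $k_\delta(D)\le Cm$, that has the following property. Let $Z$ be any smoothing scheme with $\ninf{Z(x)-x}\le2\delta$ with probability at least $0.9$ over $x\sim D$ and $Z$. Then there are inputs $x,x'$ and a set $E$ with
\[
\ninf{x-x'}=\frac{640\,\delta}{L\sqrt m},\qquad\Pr[Z(x)\in E]\le0.13,\qquad\Pr[Z(x')\in E]\ge0.87 .
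\]
\end{theorem}

The base classifier $\mathbf 1_E$ has confidence at least $0.87$ at $x$, and yet the smoothed prediction changes at $x'$. So no certificate that depends only on class probabilities can reach this radius at that confidence. In particular, a $\sigma$-stable scheme has $\sigma=O(\delta/(L\sqrt m))$.

Now set $L=\lceil0.01\log_2n\rceil$. The choice $m=\lfloor k/C\rfloor$ gives $\sigma=O(\delta/(\sqrt k\log n))$, which matches Theorem~\ref{thm:main} with $\gamma=1$ and $\eta=0.05$. The choice $m=\lfloor r/L\rfloor$ gives $\sigma=O(\delta/\sqrt{r\log n})$, which matches Theorem~\ref{thm:known} with $\eps=\delta$ and $t=3$.

The next statement shows that a favorable orientation of the subspace can save at most a factor $O(\sqrt{\log n})$.

\begin{proposition}\label{prop:every}
Let $V$ be any subspace of dimension $r\ge2$. If $Z$ is $\sigma$-stable and $\Pr[\ninf{Z(x)-x}\le\Delta]\ge1/2$ for all $x\in V$, then $\sigma=O(\Delta/\sqrt r)$.
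\end{proposition}

Finally, consider schemes $Z(x)=F(Px+h)$, where $P$ is any matrix, $h$ is standard Gaussian and $F$ is any decoder. Translating the $\ell_2$ certificate as in \cite{AJRV20} gives $\sigma=1/\|P\|_{\infty\to2}$.

\begin{proposition}\label{prop:linear}
Let $D$ be uniform on $\{\pm4\delta e_i:i\in[n]\}$. Then $k_\delta(D)\le16$, and $D$ is supported within $\ell_\infty$ distance $\delta$ of a subspace of dimension $O(\log n)$. If $\ninf{F(Px+h)-x}\le2\delta$ with probability at least $0.9$ over $x\sim D$ and $h$, then $1/\|P\|_{\infty\to2}\le8\delta/\sqrt n$.
\end{proposition}

For $\delta\le1/4$, Theorem~\ref{thm:main} certifies $\Omega(\delta/\log n)$ on the same distribution.

\section{Related Work}\label{sec:related}

The closest work is \cite{AJRV20}, which builds on the robust PCA problem of \cite{ACCV19}. Those papers seek an orthogonal projection with small $\infty\to2$ norm and measure its reconstruction error in $\ell_2$. We measure the error in $\ell_\infty$, because that is what preserves the predictions of every $\ell_\infty$ robust classifier. Denoised smoothing \cite{SSY20} applies a decoder after Gaussian noise, so it falls under Proposition~\ref{prop:linear}. Lyu et al.\ \cite{LSS24} use adaptive composition to certify input-dependent masks in $\ell_\infty$, and evaluate the gain experimentally. Niazi et al.\ \cite{NASF26} smooth along estimated tangent spaces to certify semantic perturbations.

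{\em Differential privacy.} Algorithm~\ref{algo:smooth} is an exponential mechanism \cite{MT07}, and it can be seen as a smoothed $K$-norm mechanism \cite{HT10}. Gopi, Lee and Liu \cite{GLL22} proved Gaussian differential privacy for strongly log-concave exponential mechanisms. Our density is not strongly log-concave along $U$, and Theorem~\ref{thm:stable} uses joint log-concavity in its place. Mechanisms for private query release \cite{RR10,HR10} also replace $\sqrt n$ by the square root of a complexity measure, up to logarithmic factors. They take the family of possible answers as given, whereas we must learn it. Proposition~\ref{prop:every} is a packing argument in the style of \cite{HT10}, and the test in Theorem~\ref{thm:lower} is in the spirit of fingerprinting \cite{BUV18}.

{\em Random partitions.} Separating partitions of normed spaces \cite{CCG98,Nao24} are an analogue of stable schemes in total variation. Naor and Ren \cite{NR26} bound their quality for doubling subsets of $L_p$ by the square root of the doubling dimension times a power of $p$; see also \cite{KPS25}. These results concern a known set and do not give a Gaussian certificate. Our hard instance is an $\ell_\infty$ sum of copies of $\ell_1^L$, a type of space familiar from that literature.

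{\em Low rank approximation.} Column selection approximates the entrywise $\ell_\infty$ optimum within $O(r)$ \cite{CGK17} and $O(\sqrt r)$ \cite{WY23} using more than $r$ columns. The scheme of \cite{ABH26} for entrywise $\ell_p$ error takes time exponential in the rank. Lee and Shraibman \cite{LS09} combine the approximate factorization norm with random projection, which gives additive error relative to $\|X\|_{\max}$. Running their method after \cite{WY23} would give relative error with rank quadratic in $r$. Our second stage follows their idea, and our first stage uses the standard relaxation for fitting a subspace to a worst-case point \cite{VVYZ07}. What makes the rank near-linear is that mean square accuracy in each coordinate already suffices for the second stage (Lemma~\ref{lem:structure}).

\section{Conclusion}

Approximate low rank removes the polynomial dependence on the ambient dimension from $\ell_\infty$ smoothing. The optimal radius has order $\delta/(\sqrt k\log n)$ for soft rank $k$, and a scheme that attains it can be learned in polynomial time. Our results are asymptotic: we have not optimized constants or run experiments, and we do not claim that the dependence on $\gamma$ and $\eta$ is optimal. If the data is close to an unknown $r$-dimensional subspace, the learned radius is a factor $\sqrt{\log n}$ below that for a known subspace, and we do not know whether polynomial time forces this. It would also be useful to learn schemes for data near curved manifolds, where the soft rank can be much larger than the intrinsic dimension.

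\appendix

\section{Proofs of the Simple Propositions}\label{app:simple}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
Apply \eqref{eq:stable} to the preimage under $f$ of each class. At $x+z$, the value of $\Phi^{-1}$ for the top class of $x$ is at least $\Phi^{-1}(p_A)-\ninf z/\sigma$. For every other class it is at most $\Phi^{-1}(p_B)+\ninf z/\sigma$. The first bound is the larger one when $\ninf z<R_g(x)$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:rank}]
For (a), take $G=0$. For (b), let $v$ be the projection of $x$ onto the eigenvectors with $\lambda_j\ge\delta^2$, and take $G=\delta I$, $\zeta=(x-v)/\delta$ and $e=0$. The dimension of the subspace and $\E\ntwo\zeta^2$ add up to $\sum_j\min\{1,\lambda_j/\delta^2\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:every}]
Take a maximal subset of $\{x\in V:\ninf x\le4\Delta\}$ with pairwise distances greater than $2\Delta$. By comparing volumes in $V$, it has at least $2^r$ points. The closed cubes of radius $\Delta$ around them are disjoint, so one such cube $E$, centered at $x'$ say, has $\Pr[Z(0)\in E]\le2^{-r}$. Since $\Pr[Z(x')\in E]\ge1/2$, inequality \eqref{eq:stable} gives $4\Delta/\sigma\ge-\Phi^{-1}(2^{-r})=\Omega(\sqrt r)$.
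\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Taking $G=\delta I$ and $\zeta=\pm4e_i$ shows $k_\delta(D)\le16$. Random sign vectors give unit vectors $a_1,\dots,a_n\in\R^{O(\log n)}$ with $|\langle a_i,a_j\rangle|\le1/4$ for $i\ne j$. Then $4\delta e_i$ is within $\delta$ of $4\delta(\langle a_j,a_i\rangle)_j$, and these vectors span a space of dimension $O(\log n)$.

For at least half of the indices $i$, the scheme succeeds with probability at least $0.8$ on a random choice of $\pm4\delta e_i$. Success reveals the sign. The best test between $N(\mu,I)$ and $N(-\mu,I)$ succeeds with probability $\Phi(\ntwo\mu)$, so $4\delta\ntwo{Pe_i}\ge\Phi^{-1}(0.8)>0.84$ for these $i$. Averaging over random sign vectors,
\[
\|P\|_{\infty\to2}^2\ge\sum_i\ntwo{Pe_i}^2\ge\frac n2\cdot\frac{0.21^2}{\delta^2}\ge\frac{n}{64\delta^2}.\qedhere
\]
\end{proof}

\section{Analysis of the Smoothing Scheme}\label{app:smooth}

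Write $\varphi=\varphi_\beta$, and define
\[
H_T(\xi)=\int_Ue^{-T\varphi(x-u-B\xi)}\,du,\qquad N_T(x)=\E_{\xi\sim N(0,I)}H_T(\xi).
\]
Both are finite, because $\varphi(x-u-B\xi)\ge\ninf u-\ninf x-\ninf{B\xi}$. We use Pr\'ekopa's theorem \cite{Pre73}: if a function of $(x,\theta)$ is log-concave, then its integral over $\theta$ is log-concave in $x$. It shows that $N_T$ is log-concave.

\paragraph{Proof of Theorem~\ref{thm:stable}.}
Fix $x$, a direction $z$ with $\ninf z=1$, and a Borel set $E$. Put $\kappa=T\beta$ and $F(t)=\Pr[Z(x+tz)\in E]$. The densities in Algorithm~\ref{algo:smooth} are everywhere positive, so either $F$ is constantly $0$ or $1$, or $0<F<1$ everywhere. We may assume the latter. The function $F$ is differentiable by dominated convergence, since $\varphi$ is smooth and Lipschitz.

For fixed $(u,\xi)$, the log-density at input $x+tz$ is, up to a term independent of $t$,
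\[
-T\varphi(x+tz-u-B\xi)-\log N_T(x+tz).
\]
The first term has second derivative at least $-\kappa$ by \eqref{eq:softmax}, and the second term is convex. So the density times $e^{\kappa t^2/2}$ is log-convex in $t$. Integrals of log-convex functions are log-convex by H\"older's inequality. Hence $\log F(t)+\kappa t^2/2$ is convex.

Let $a=F'(t)/F(t)$. The tangent line at $t$ gives, for every real $s$,
\[
0\ge\log F(t+s)\ge\log F(t)+as-\kappa s^2/2 .
\]
Choosing $s=a/\kappa$ yields $a^2\le2\kappa\log(1/F(t))$. The same argument applies to the complement of $E$. With $q=\min\{F(t),1-F(t)\}$, we obtain
\begin{equation}\label{eq:slope}
|F'(t)|\le q\sqrt{2\kappa\log(1/q)} .
\end{equation}

Write $q=\Phi(-s)$ with $s\ge0$, and let $\chi(s)=\Phi'(s)/\Phi(-s)$ be the Gaussian hazard rate. It is increasing, with $\chi(s)\ge s$ and $\chi(0)=\sqrt{2/\pi}$. Therefore
\[
\log\frac1q=\log2+\int_0^s\chi\le\Big(\frac\pi2\log2+1\Big)\chi(s)^2\le\frac92\,\chi(s)^2 .
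\]
Combining this with \eqref{eq:slope},
\[
\big|(\Phi^{-1}\circ F)'(t)\big|=\frac{|F'(t)|}{q\,\chi(s)}\le3\sqrt\kappa .
\]
Integrating along the segment from $x$ to $x'$ proves \eqref{eq:stable}. \qed

\paragraph{Proof of Lemma~\ref{lem:accuracy}.}
We bound $\E\exp(T\varphi(x-Z(x))/2)=N_{T/2}(x)/N_T(x)$ in two steps.

First, the average of $x-u-B\xi$ and $e$ equals $x-(u+u_0)/2-B(\xi+\xi_0)/2$. By convexity of $\varphi$ and the substitution $u'=(u+u_0)/2$,
\begin{equation}\label{eq:half}
H_T\Big(\frac{\xi+\xi_0}2\Big)\ge2^{-d}e^{-T\varphi(e)/2}\,H_{T/2}(\xi).
\end{equation}

Second, let $c=\sqrt3/2$ and $y=\xi_0/(2c)$, and let $h\sim N(0,I)$. The Lipschitz property of $\varphi$ gives $H_T(\xi'+ch)\ge H_T(\xi')e^{-T\ninf{Bh}}$ for all $\xi'$. Shifting $h$ by $y$ and then applying Jensen's inequality,
\begin{align*}
\E_hH_T\Big(\frac\xi2+ch\Big)&=\E_h\Big[H_T\Big(\frac{\xi+\xi_0}2+ch\Big)e^{-\langle y,h\rangle-\ntwo y^2/2}\Big]\\
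&\ge H_T\Big(\frac{\xi+\xi_0}2\Big)\exp\big(-Tw-\ntwo{\xi_0}^2/6\big).
\end{align*}
If $\xi$ is an independent standard Gaussian, then $\xi/2+ch$ is standard Gaussian too. Taking the expectation over $\xi$ and using \eqref{eq:half}, we get
\[
\frac{N_{T/2}(x)}{N_T(x)}\le2^d\exp\big(T\varphi(e)/2+Tw+\ntwo{\xi_0}^2/6\big).
\]
By Markov's inequality, with probability at least $1-e^{-t}$,
\[
\varphi(x-Z(x))\le\varphi(e)+2w+\frac{2d\log2+\ntwo{\xi_0}^2/3+2t}T .
\]
The lemma follows from \eqref{eq:softmax}. \qed

\section{Analysis of the Learning Algorithm}\label{app:learn}

The following lemma shows that the subspace found in the first stage leaves a residual that the second stage can fit.

\begin{lemma}\label{lem:structure}
Let $k\ge k_\delta(D)$ and $M=\E xx^\top$, and let $\widehat M$ be invertible with $M\preceq\widehat M\preceq M+\delta^2I$. Then the program in Step~\ref{step:sdp} is feasible, and Step~\ref{step:round} gives $\dim U\le4k$. Moreover there are $\Sigma^*\in\calK$ and a decomposition $x=u+b+e$ with $u\in U$, $\ninf e\le\delta$ and
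\[
\E\,b^\top(\Sigma^*)^{-1}b\le700k\delta^2 .
\]
\end{lemma}

\begin{proof}
Start from $x=v+G\zeta+e$ as in Definition~\ref{def:rank}. The matrix $\E\zeta\zeta^\top$ has at most $k$ eigenvalues above $1$. Move the corresponding component of $G\zeta$ into $v$. We obtain
\[
x=v+s+e,\qquad s=G\zeta',\qquad\E\zeta'\zeta'^\top\preceq I,\qquad\E\ntwo{\zeta'}^2\le k,
\]
where $v$ now lies in a subspace $V$ of dimension at most $2k$. Since $\E s_i^2\le\delta^2$, we have $\E(x_i-v_i)^2\le4\delta^2$ for every $i$.

{\em Feasibility.} Let $\tilde x$ be $x$ plus an independent $N(0,\widehat M-M)$ vector. Then $\E\tilde x\tilde x^\top=\widehat M$ and $\E(\tilde x_i-v_i)^2\le5\delta^2$. The assignment $\widehat M^{1/2}e_i\mapsto\tilde x_i$ extends to a linear isometry from $\R^n$ into the space $L_2$ of random variables. The variables $v_1,\dots,v_n$ span a subspace of $L_2$ of dimension at most $2k$. Project this subspace orthogonally onto the image of the isometry, which does not increase its distance from any $\tilde x_i$, and pull it back to $\R^n$. The result has dimension at most $2k$ and is within $\sqrt5\,\delta$ of every $\widehat M^{1/2}e_i$. Its orthogonal projector is a feasible $Y$.

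{\em Rounding.} For any feasible $Y$, the projector $Q$ has rank at most $4k$ and satisfies $I-Q\preceq2(I-Y)$. Let $A=\widehat M^{1/2}Q\widehat M^{-1/2}$, whose range is $U$. Then
\[
\E(x-Ax)(x-Ax)^\top\preceq(I-A)\widehat M(I-A)^\top=\widehat M^{1/2}(I-Q)\widehat M^{1/2},
\]
so $\E(x-Ax)_i^2\le10\delta^2$ for every $i$.

{\em The residual.} Let $c=v-Ax$ and $\Gamma=\E cc^\top$. The vector $c$ lies in $V+U$, so $\Gamma$ has rank at most $6k$. Hence $\E\,c^\top\Gamma^+c\le6k$, where $\Gamma^+$ is the pseudoinverse. Also $\Gamma_{ii}\le(\sqrt{10}+2)^2\delta^2\le27\delta^2$. Therefore
\[
\Sigma^*=I+\frac{\Gamma}{54\delta^2}+\frac{GG^\top}{2\delta^2}
\]
belongs to $\calK$. Put $u=Ax$ and $b=c+s$, so that $x=u+b+e$. Almost surely $c$ is in the range of $\Gamma$, and
\[
b^\top(\Sigma^*)^{-1}b\le2c^\top(\Sigma^*)^{-1}c+2s^\top(\Sigma^*)^{-1}s\le108\delta^2\,c^\top\Gamma^+c+4\delta^2\ntwo{\zeta'}^2 .
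\]
The expectation of the right side is at most $652k\delta^2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Each step solves a convex program of polynomial size. The parameters satisfy
\[
T=\frac{22400\,k\delta^2\log2n}{\eta\eps^3},\qquad T\beta=\frac{22400\,k\delta^2\log^22n}{\eta\eps^4}.
\]
Since $\eps=\gamma\delta/4$, Theorem~\ref{thm:stable} gives the stated $\sigma$ whatever the samples are.

{\em First stage.} The average of $xx^\top$ over $N_0$ samples has expected squared Frobenius error at most $n^2/N_0$. By Markov's inequality, with probability at least $0.99$ the error is at most $\delta^2/2$. Then $M\preceq\widehat M\preceq M+\delta^2I$ and Lemma~\ref{lem:structure} applies. Condition on such an $\widehat M$, and let $\mathcal L(\Sigma)=\E\,\ell(\Sigma;x)$. The lemma gives $\mathcal L(\Sigma^*)\le700\lambda k\delta^2=\eta\eps/2$.

{\em Second stage.} The function $b^\top\Sigma^{-1}b$ is jointly convex, so $\ell(\cdot\,;x)$ is convex. Taking $u=b=0$ shows $\ell\le1$. If $(u,b)$ attains the minimum in \eqref{eq:loss}, then $-\lambda\Sigma^{-1}bb^\top\Sigma^{-1}$ is a subgradient at $\Sigma$. Because $\Sigma\succeq I$, its Frobenius norm is
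\[
\lambda\,b^\top\Sigma^{-2}b\le\lambda\,b^\top\Sigma^{-1}b\le1 .
\]
Every $\Sigma\in\calK$ has $\|\Sigma-I\|_F\le\tr(\Sigma-I)\le n$. For a convex loss with subgradients of norm at most $1$, and a start within distance $n$ of the optimum, projected stochastic gradient descent with step size $n/\sqrt N$ satisfies $\E\,\mathcal L(\widehat\Sigma)-\min_\calK\mathcal L\le n/\sqrt N$ \cite{SB14}. By Markov's inequality, with probability at least $0.99$ the excess is at most $100n/\sqrt N\le\eta\eps/2$. Then $\mathcal L(\widehat\Sigma)\le\eta\eps$, and so $\ell(\widehat\Sigma;x)\le\eps$ for all but an $\eta$ fraction of $x\sim D$.

{\em Displacement.} Fix such an $x$, and let $(u,b)$ attain the minimum in \eqref{eq:loss}. Apply Lemma~\ref{lem:accuracy} with $\xi_0=B^{-1}b$, $e=x-u-b$ and $t=5$. Its terms are bounded as follows.
\begin{itemize}
\item Since $\ntwo{\xi_0}^2/T=\lambda\,b^\top\widehat\Sigma^{-1}b$, we have $\ninf e+\ntwo{\xi_0}^2/T\le\delta+\ell(\widehat\Sigma;x)\le\delta+\eps$.
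\item By the choice of $\beta$, $\log(2n)/\beta=\eps$.
\item The coordinates of $Bh$ have variance at most $2\tau^2$, so $2w\le4\tau\sqrt{\log2n}=\eps$.
\item Since $d\le4k$ and $\delta\ge\eps$, we have $(2d+2t)/T\le\eps$.
\end{itemize}
So $\ninf{Z(x)-x}\le\delta+4\eps=(1+\gamma)\delta$ with probability at least $1-e^{-5}>0.99$.

If $f$ also equals the label of $x$ on the cube of radius $(1+\gamma)\delta$ around $x$, then $p_A\ge0.99$ and $p_B\le0.01$. Thus $g(x)$ is correct and $R_g(x)\ge\sigma\Phi^{-1}(0.99)>2\sigma$. \qed

\paragraph{Proof of Theorem~\ref{thm:lra}.}
If $X$ has rank at most $r$, output $X$. Otherwise the optimum lies between $s/\sqrt{mn}$ and $s$, where $s$ is the $(r+1)$-st singular value of $X$. We try a geometric sequence of values $\delta$ with ratio $1+\gamma$ over this range and keep the best output, discarding runs in which one of the bounds below fails. It suffices to achieve error $(1+\gamma)\delta$ whenever $\delta$ is at least the optimum, and then to rescale $\gamma$.

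Let $D$ be uniform on the columns $x_j$ that have not yet been handled, so that $k_\delta(D)\le r$. Run Steps~\ref{step:sdp} and~\ref{step:round} with $k=r$ and $\widehat M=M+\delta^2I$. Next, minimize the average of $b_j^\top\Sigma^{-1}b_j$ subject to $\Sigma\in\calK$, $u_j\in U$ and $\ninf{x_j-u_j-b_j}\le\delta$. This is a semidefinite program, and by Lemma~\ref{lem:structure} its value is at most $700r\delta^2$. So at least half of the remaining columns have $b_j^\top\Sigma^{-1}b_j\le1400r\delta^2$. Keep their $u_j$ and $b_j$, and repeat on the others.

The process ends after $J\le1+\log_2m$ rounds. The vectors $u_j$ span at most $4rJ$ dimensions. Let $\bar\Sigma$ be the sum of the matrices $\Sigma$ from all rounds, let $a_i$ be the rows of $\bar\Sigma^{1/2}$, and let $\xi_j=\bar\Sigma^{-1/2}b_j$. Then
\[
(b_j)_i=\langle a_i,\xi_j\rangle,\qquad\ntwo{a_i}^2\le2J,\qquad\ntwo{\xi_j}^2\le1400r\delta^2 .
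\]
By the Johnson--Lindenstrauss lemma \cite{JL84}, a Gaussian map to $q\ge C\log(2mn)$ dimensions changes each of these $mn$ inner products by $O(\ntwo{a_i}\ntwo{\xi_j}\sqrt{\log(2mn)/q})$, with high probability. This is at most $\gamma\delta$ for some $q=O(rJ\log(2mn)/\gamma^2)$. Adding the resulting rank $q$ matrix to the matrix with columns $u_j$ gives $\widehat X$. \qed

\section{Proof of the Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Set
\[
a=\frac{16\delta}L,\qquad\rho=\frac{40a}{\sqrt m}\le\frac a2,\qquad W=6400a .
\]

\paragraph{The distribution.}
For $\theta=(\theta_1,\dots,\theta_m)\in(\R^L)^m$, let $x(\theta)$ have one coordinate $\langle s,\theta_j\rangle$ for each $j\in[m]$ and each $s\in\{\pm1\}^L$ with $s_1=1$. Pad with zeros to length $n$. Then $x(\cdot)$ is linear and
\[
\ninf{x(\theta)}=\max_j\|\theta_j\|_1 .
\]
Let $\pi$ be the law under which the $mL$ entries of $\theta$ are independent with density $p(t)=W^{-1}\cos^2(\pi t/(2W))$ on $[-W,W]$. Let $D$ be the law of $x(\theta)$.

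We have $\ninf{x(\theta)}\le LW=102400\,\delta\le1$. Also $x(\theta)=G\zeta$, where $\zeta=\sqrt L\,\theta/\delta$ and the nonzero rows of $G$ have norm $\delta$. Since $\ntwo\zeta^2\le m(LW/\delta)^2$, we get $k_\delta(D)\le Cm$.

\paragraph{The test.}
Given an output $Z$, let $\hat\theta$ minimize $\ninf{Z-x(\hat\theta)}$, with ties broken measurably. If $\ninf{Z-x(\theta)}\le2\delta$, then $\|\hat\theta_j-\theta_j\|_1\le4\delta$ for every $j$.

Draw $\theta$ from $\pi$. Independently draw $\omega_1,\dots,\omega_m$ uniformly from $\{\pm e_1,\dots,\pm e_L\}$, and put $\theta'=\theta+\rho\omega$. Then $\ninf{x(\theta')-x(\theta)}=\rho=640\delta/(L\sqrt m)$. Let $\clip$ denote truncation to $[-a,a]$, and define
\[
S=\sum_{j=1}^m\clip\big(\langle\omega_j,\hat\theta_j-\theta_j\rangle\big),\qquad E_{\theta,\omega}=\{Z:S\ge m\rho/4\}.
\]

\paragraph{The input $x(\theta)$.}
Suppose $Z=Z(x(\theta))$. Given $\theta$ and $Z$, the terms of $S$ are independent, symmetric and bounded by $a$. Chebyshev's inequality gives
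\[
\Pr[Z\in E_{\theta,\omega}]\le\frac{16ma^2}{(m\rho)^2}=0.01 .
\]

\paragraph{The input $x(\theta')$.}
Suppose $Z=Z(x(\theta'))$. Given $\omega$, the law of $\theta'$ is $\pi$ with $m$ entries shifted by $\pm\rho$. One such shift changes $\sqrt p$ in $L_2$ by at most $\rho\,\|(\sqrt p)'\|_2=\pi\rho/(2W)$. Squared Hellinger distances are subadditive over products, and the Hellinger distance bounds total variation. So the law of $(\theta',\omega)$ is within total variation $\sqrt m\,\pi\rho/(2W)<0.01$ of the law in which $\theta'$ is drawn from $\pi$ independently of $\omega$. We work under the latter law, with $\theta=\theta'-\rho\omega$.

With probability at least $0.9$ we have $\ninf{Z-x(\theta')}\le2\delta$. Condition on any $\theta'$ and $Z$ for which this holds. The terms of $S$ are then the independent variables $\clip(\langle\omega_j,\hat\theta_j-\theta'_j\rangle+\rho)$. If $\omega_j=\pm e_l$ and $t$ is the $l$-th entry of $\hat\theta_j-\theta_j'$, the average of the term over the sign is
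\[
\tfrac12\big(\clip(t+\rho)-\clip(t-\rho)\big).
\]
This is nonnegative, and it equals $\rho$ when $|t|\le a/2$. Since $\|\hat\theta_j-\theta'_j\|_1\le4\delta$, at least half of the entries have $|t|\le8\delta/L=a/2$. So $S$ has conditional mean at least $m\rho/2$ and variance at most $ma^2$. By Chebyshev's inequality, $S\ge m\rho/4$ with conditional probability at least $0.99$. Returning to the true law,
\[
\Pr[Z(x(\theta'))\in E_{\theta,\omega}]\ge0.9\cdot0.99-0.01>0.88 .
\]

The two probabilities differ by more than $0.87$ on average over $(\theta,\omega)$, and hence for some fixed $(\theta,\omega)$. Taking $x=x(\theta)$, $x'=x(\theta')$ and $E=E_{\theta,\omega}$ proves the theorem. \qed

\end{document}
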